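\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand{\zzz}{\mathbf{z}}
\newcommand{\ppp}{\mathbf{p}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\Hp}{H_{\!\bot}}
\newcommand{\Hl}{H_{\parallel}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Tm}{T_{\min}}
\DeclareMathOperator{\sgn}{sgn}

\title[The two-link magneto-elastic micro-swimmer with unequal links]{\bf The Two-Link Magneto-Elastic Micro-Swimmer with Unequal Links: Exceptional STLC Swimmers and an Exact Minimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Giraldi, Lissy, Moreau and Pomet proved that the planar two-link magneto-elastic swimmer is not small-time locally controllable (STLC) at its straight configuration if its links have the same length and drag and its total magnetic moment is nonzero. We show that this does not extend to all unequal links, and we find every exception. For non-degenerate parameters and every bound on the field, we compute the minimal time of local controllability by trajectories that stay close to the equilibrium. It is zero from an explicit critical field on. Below that field it is infinite, unless the drag anisotropies of the two links balance each other. In that case it is finite and is given in closed form by a sharp quartic inequality of Wirtinger type, and it vanishes for one ratio of the magnetic moments. For two rods, balance requires one of them to have more tangential than normal drag. It also occurs, with the usual drag ratio $2$, when one link is T-shaped.
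\end{abstract}

\maketitle

\section{Model of the swimmer with unequal links}

We use the model of \cite{GP,Add}, and identify the plane with $\CC$.
\begin{itemize}
\item The state is $\zzz=(x,y,\theta,\alpha)$, where $J=x+iy$ is the position of the hinge\footnote{In \cite{GP,Add}, $(x,y)$ is the midpoint of the second link. This change of coordinates does not affect the properties studied here.}. The links make angles $\theta_1=\theta+\alpha$ and $\theta_2=\theta$ with the $x$-axis. We set $e_j=e^{i\theta_j}$ and $n_j=ie_j$.
\item The control is the field $\Hl e_2+\Hp n_2$. We write $H=(\Hp,\Hl)$ and $\|H\|=\max\{|\Hp|,|\Hl|\}$. Controls are measurable and essentially bounded.
\item Link $j$ carries the magnetic moment $M_je_j$, with $M_j\neq0$, and the hinge has stiffness $\kappa>0$.
\end{itemize}
The balance of forces, and of the torques about $J$ on each link, reads
\begin{equation}\label{eq:sys}
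\begin{aligned}
&D\dot J+b_1\dot\theta_1n_1+b_2\dot\theta_2n_2=0,\\
&b_1\,n_1\!\cdot\!\dot J+\rho_1\dot\theta_1=\Gamma_1:=M_1(\Hp\cos\alpha-\Hl\sin\alpha)-\kappa\alpha,\\
&b_2\,n_2\!\cdot\!\dot J+\rho_2\dot\theta_2=\Gamma_2:=M_2\Hp+\kappa\alpha,
\end{aligned}
\end{equation}
where $Dv=\sum_j\bigl(A_j(e_j\!\cdot\! v)e_j+B_j(n_j\!\cdot\! v)n_j\bigr)$. In \cite{GP,Add} the links are \emph{rods} of length $\ell_j>0$, with tangential and normal drag coefficients $\xi_j,\eta_j>0$, so that
\begin{equation}\label{eq:rods}
A_j=\xi_j\ell_j,\qquad B_j=\eta_j\ell_j,\qquad b_j=(-1)^j\,\eta_j\ell_j^2/2,\qquad \rho_j=\eta_j\ell_j^3/3 .
\end{equation}
We only assume $A_j>0$, $B_j>0$ and $B_j\rho_j>b_j^2$. Within resistive force theory, this also covers rigid links of other shapes, provided that link $j$ is symmetric about the line $J+\RR e_j$. The vector of all parameters $A_j,B_j,b_j,\rho_j,M_j,\kappa$ is denoted by $\ppp$.

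Eliminating $\dot J$ gives
\begin{equation}\label{eq:R}
R(\alpha)\begin{pmatrix}\dot\theta_1\\ \dot\theta_2\end{pmatrix}=\begin{pmatrix}\Gamma_1\\ \Gamma_2\end{pmatrix},
\qquad R_{jk}=\rho_j\delta_{jk}-b_jb_k\;n_j\!\cdot\! D^{-1}n_k .
\end{equation}
The matrix $R$ is positive definite, being a Schur complement of the matrix of the dissipated power. By rotation and reflection invariance, it is an even analytic function of $\alpha$ alone. Put
\[
A=A_1+A_2,\qquad B=B_1+B_2,\qquad d_j=\frac{B_j-A_j}2,\qquad
\begin{pmatrix}v_1\\v_2\end{pmatrix}=R(0)^{-1}\begin{pmatrix}M_1\\M_2\end{pmatrix},
\]
and note that $R_{jk}(0)=\rho_j\delta_{jk}-b_jb_k/B$. The number $d_j$ is the drag anisotropy of link $j$, and $v_j$ is its angular velocity when a unit transverse field acts on the straight swimmer. We call the swimmer \emph{non-degenerate} if
\begin{equation}\label{eq:N}
v_1\neq v_2\qquad\text{and}\qquad (b_1d_2,\,b_2d_1)\neq(0,0).
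\end{equation}
For rods, these are conditions (20) and (18) of \cite{GP}. Our results involve four constants:
\begin{equation}\label{eq:const}
\begin{aligned}
\gamma&=\kappa\,\frac{M_1+M_2}{M_1M_2}, &\qquad \mu&=\frac{M_1M_2}{(v_1-v_2)\det R(0)},\\
\lambda&=b_1d_2-b_2d_1, & \nu&=\frac{v_1+v_2}{2(v_1-v_2)}-\frac{2(d_1-d_2)}{2A+B}.
\end{aligned}
\end{equation}
We call the swimmer \emph{balanced} if $\lambda=0$. For rods,
\begin{equation}\label{eq:lambdarods}
\lambda=-\tfrac14\,\ell_1\ell_2\bigl(\eta_1\ell_1(\eta_2-\xi_2)+\eta_2\ell_2(\eta_1-\xi_1)\bigr).
\end{equation}
All straight configurations are equivalent under rigid motions, so we work at the equilibrium $\OO=(0,0,0,0)$.

\section{Local controllability in small time and in a given time}

The first definition comes from \cite{Add}.

\begin{mydef}[STLC($q$)]
Let $q\geqslant0$. System \eqref{eq:sys} is \emph{STLC($q$)} at $\OO$ if, for every $\varepsilon>0$, any two points of some neighborhood of $\OO$ can be joined in time $\varepsilon$ by a solution with $\|H(t)\|\leqslant q+\varepsilon$. It is \emph{STLC} if it is STLC($0$).
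\end{mydef}

To measure by how much this property fails, we fix the time. As in \cite[Thm.~III.4]{GP}, trajectories must stay close to $\OO$.

\begin{mydef}[Minimal time]\label{def:T}
Let $q\geqslant0$ and $T>0$. System \eqref{eq:sys} is \emph{LC($q,T$)} at $\OO$ if, for every $\varepsilon>0$, any two points of some neighborhood of $\OO$ can be joined in time $T$ by a solution with $\|H(t)\|\leqslant q+\varepsilon$ and $|\zzz(t)|\leqslant\varepsilon$. The infimum of such $T$ is denoted by $\Tm(q)\in[0,+\infty]$.
\end{mydef}

For $q=0$, Gronwall's lemma shows that the condition on $|\zzz(t)|$ can be dropped without changing the definition.

\begin{lem}\label{lem:defs}
LC($q,T$) implies LC($q,T'$) for $T'>T$. System \eqref{eq:sys} is STLC($q$) at $\OO$ if and only if $\Tm(q)=0$.
\end{lem}

\begin{proof}
For the first claim, begin by applying the zero field for a time $T'-T$. The state stays as close to $\OO$ as we wish if it starts close enough. Hence $\Tm(q)=0$ implies LC($q,\varepsilon$) for all $\varepsilon>0$, and so STLC($q$). Conversely, assume STLC($q$) and fix $T,\varepsilon>0$. If $\varepsilon'<\min\{T,\varepsilon\}$ is small, solutions on $[0,\varepsilon']$ with $\|H\|\leqslant q+\varepsilon'$ that start near $\OO$ satisfy $|\zzz|\leqslant\varepsilon$. Preceding them by the zero field gives LC($q,T$).
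\end{proof}

\section{Complements to the addendum}

The following is known for non-degenerate rods.
\begin{itemize}
\item Giraldi and Pomet \cite{GP} proved STLC($2|\gamma|$) when $\eta_j\geqslant\xi_j$, and remarked that these inequalities are not needed.
\item The addendum \cite{Add} proved that STLC fails if $\gamma\neq0$ and the two rods have the same length and drag coefficients. It presents the latter assumption as a convenience, and concludes that STLC holds only if $M_1+M_2=0$.
\item Moreau \cite{Mo} proved, under generic assumptions, small-time local controllability around the constant field $H=(0,-\gamma)$. This gives STLC($|\gamma|$).
\item In \cite{GLMP}, a general necessary condition excludes small-time local controllability around any other constant longitudinal field. It requires a quadratic Lie bracket to be nonzero modulo the linear ones, and is applied under the assumptions of \cite{GP}.
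\end{itemize}
By \eqref{eq:lambdarods}, both negative results concern swimmers with $\lambda\neq0$. Our main result covers all parameters and all field bounds.

\begin{thm}\label{th:main}
If \eqref{eq:N} fails, then $\Tm(q)=+\infty$ for all $q$. If \eqref{eq:N} holds, then
\[
\Tm(q)=
\begin{cases}
0&\text{if } q\geqslant|\gamma|,\\[.5ex]
+\infty&\text{if } q<|\gamma| \text{ and }\lambda\neq0,\\[.5ex]
\bigl(4\sqrt3+2\ln(2+\sqrt3)\bigr)\,\dfrac{|\nu|}{|\mu|\,(|\gamma|+q)}&\text{if } q<|\gamma|\text{ and }\lambda=0.
\end{cases}
\]
In particular, a non-degenerate swimmer is STLC($q$) at $\OO$ if and only if $q\geqslant|\gamma|$ or $\lambda=\nu=0$. It is STLC if and only if $M_1+M_2=0$ or $\lambda=\nu=0$.
\end{thm}

Thus the conclusion of \cite{Add} is true for all non-degenerate rods with $\eta_j\geqslant\xi_j$, and for them Moreau's bound $|\gamma|$ cannot be lowered. It is false for general positive drag coefficients, as the next example shows.

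\begin{ex}[Two rods]\label{ex:rods}
Take $\ell_1=\ell_2=1$, $\eta_1=\eta_2=2$, $\xi_1=1$, $\xi_2=3$ and $M_1\neq M_2$. Then $A=B=4$, $d_1=-d_2=\frac12$ and $b_2=-b_1=1$. Hence $\lambda=0$, \eqref{eq:N} holds, and
\[
R(0)=\frac1{12}\begin{pmatrix}5&3\\3&5\end{pmatrix},\qquad
\mu=\frac{3M_1M_2}{2(M_1-M_2)},\qquad \nu=\frac{7M_2-M_1}{24(M_1-M_2)} .
\]
For $q<|\gamma|$ we get
\[
\Tm(q)=\frac{2\sqrt3+\ln(2+\sqrt3)}{18}\cdot\frac{|M_1-7M_2|}{\kappa|M_1+M_2|+q|M_1M_2|}.
\]
The swimmer with $M_1=7M_2$ is STLC, whatever the stiffness $\kappa$.
\end{ex}

The same phenomenon occurs with the usual slender-body drag ratio.

\begin{ex}[A rod and a T]\label{ex:T}
Make both links from a wire with $\xi=1$ and $\eta=2$. Link~1 is a rod of length $3$. Link~2 is a T hinged at its foot, with a stem of length $1$ and a crossbar of length $2$. Integrating the drag along the wire gives
\[
(A_1,B_1,b_1,\rho_1)=(3,6,-9,18),\qquad (A_2,B_2,b_2,\rho_2)=(5,4,3,4).
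\]
Then $b_1d_2=b_2d_1=\frac92$, so $\lambda=0$. Moreover $R(0)=\frac1{10}\left(\begin{smallmatrix}99&27\\27&31\end{smallmatrix}\right)$ maps $(17,-9)$ to $(144,18)$. If $M_1=8M_2$, then $(v_1,v_2)$ is proportional to $(17,-9)$ and $\nu=\frac{8}{52}-\frac4{26}=0$. This swimmer is STLC.
\end{ex}

Exact balance is not needed for weak fields to be effective. Let $q_T(\ppp)$ be the infimum of the $q$ such that any two points of some neighborhood of $\OO$ can be joined in time $T$ with $\|H(t)\|\leqslant q$. Here the trajectories are not constrained.

\begin{thm}\label{th:near}
Let $\ppp_0$ be non-degenerate and balanced, with $\gamma\neq0$. Let $T$ be larger than the value of $\Tm(0)$ at $\ppp_0$. There is $K>0$ such that, for all $\ppp$ close to $\ppp_0$,
\[
K^{-1}|\lambda(\ppp)|^{1/2}\leqslant q_T(\ppp)\leqslant K|\lambda(\ppp)|^{1/2}.
\]
\end{thm}

Near the STLC swimmers of Examples \ref{ex:rods} and \ref{ex:T}, this applies to any fixed $T>0$.

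The proofs rest on three lemmas. The first is an exact version of the change of coordinates that \cite{Add} carries out to second order.

\begin{lem}[Normal form]\label{lem:nf}
Assume $v_1\neq v_2$. On a strip $|\alpha|<\alpha_0$ there are analytic coordinates $(P,\psi,\alpha)\in\CC\times\RR\times\RR$, vanishing at $\OO$, in which \eqref{eq:sys} becomes
\begin{equation}\label{eq:nf}
\begin{gathered}
\dot\alpha=a(\alpha)\Hp+\alpha\bigl(a_0(\alpha)+a_1(\alpha)\Hl\bigr),\qquad
\dot\psi=\alpha h,\qquad \dot P=e^{i\psi}w(\alpha)\,\alpha h,\\
\text{with}\quad h=h_0(\alpha)+h_1(\alpha)\Hl .
\end{gathered}
\end{equation}
The coordinates and the coefficients are also analytic in $\ppp$. One has $a(0)=v_1-v_2$ and
\begin{equation}\label{eq:exp}
h_0=\mu\gamma+\cO(\alpha^2),\qquad h_1=\mu+\cO(\alpha^2),\qquad w=w_1\alpha+iw_2\alpha^2+w_3\alpha^3+\cO(\alpha^4),
\end{equation}
where $w_1,w_2,w_3$ are real and $w_1=2\lambda/(AB)$. If $\lambda=0$, then
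\begin{equation}\label{eq:w23}
w_2=-\frac{b_1d_2\,(2A+B)}{AB^2},\qquad w_3=-\frac23\,\nu\,w_2 .
\end{equation}
If $b_1d_2=b_2d_1=0$, then $w$ vanishes identically.
\end{lem}

The second lemma produces the constant in Theorem \ref{th:main}. Set
\[
L=3\sqrt3+\tfrac32\ln(2+\sqrt3).
\]

\begin{lem}[A sharp inequality]\label{lem:ineq}
For $l>0$ and real $f\in W^{1,4}_0(0,l)$,
\[
\Bigl|\int_0^l f\,f'^{\,3}\Bigr|\leqslant\frac lL\int_0^l f'^{\,4}.
\]
On $C_c^\infty(0,l)\setminus\{0\}$, the quotient $\int ff'^{\,3}\big/\int f'^{\,4}$ takes every value in $(-l/L,\,l/L)$.
\end{lem}

The third lemma constructs the controls. It keeps $\Hl$ constant.

\begin{lem}[Construction]\label{lem:constr}
Let $\ppp_0$ be non-degenerate and balanced. Let $\bar H\in\RR$ and $T>0$, and suppose that at $\ppp_0$
\begin{equation}\label{eq:long}
2L\,|w_3|<T\,|w_2\bar h|,\qquad\text{where }\bar h=\mu(\gamma+\bar H).
\end{equation}
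There are $K,\delta_0>0$ and a neighborhood of $\ppp_0$ with the following property. If $\ppp$ is in this neighborhood, $0<\delta\leqslant\delta_0$ and $K|\lambda(\ppp)|\leqslant\delta^2$, then any two points of some neighborhood of $\OO$ can be joined in time $T$ by a solution with $\Hl\equiv\bar H$, $|\Hp|\leqslant K\delta$ and $|\zzz|\leqslant K\delta$.
\end{lem}

We first deduce the theorems, and prove the lemmas afterwards. We write $P=X+iY$. The letter $K$ denotes constants that do not depend on $\varepsilon$, on $\delta$ or on the solution.

\begin{proof}[Proof of Theorem \ref{th:main}]
If $v_1=v_2$, then \eqref{eq:R} gives $\dot\alpha=0$ whenever $\alpha=0$, so $\{\alpha=0\}$ is invariant. If $v_1\neq v_2$ and $b_1d_2=b_2d_1=0$, then $P$ is constant along solutions near $\OO$. In both cases $\Tm\equiv+\infty$.

Assume \eqref{eq:N} from now on. By Lemma \ref{lem:nf}, either $w_1\neq0$, or $\lambda=0$ and $w_2\neq0$.

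\smallskip\noindent
\emph{Step 1: $q\geqslant|\gamma|$.} This is Moreau's bound; we give a short proof valid for all non-degenerate parameters. Since $a(0)h_1(0)\neq0$, we may take $\dot\alpha$ and $h$ as controls near $\OO$. The field is then
\begin{equation}\label{eq:feedback}
\Hl=-\gamma+\cO(|h|+\alpha^2),\qquad \Hp=\cO(|\dot\alpha|+|\alpha|).
\end{equation}
The system becomes driftless, with vector fields $g_1=\partial_\alpha$ and $g_2=\alpha\partial_\psi+e^{i\psi}W\partial_P$. Here $W(\alpha)=\alpha w(\alpha)$, and $c\,\partial_P$ stands for $\operatorname{Re}c\,\partial_X+\operatorname{Im}c\,\partial_Y$. Let $n\in\{1,2\}$ be the order of vanishing of $w$ at $0$. The fields $g_1$,
\begin{gather*}
g_3=[g_1,g_2]=\partial_\psi+e^{i\psi}W'\partial_P,\qquad
g_4=\operatorname{ad}_{g_1}^n g_3=e^{i\psi}W^{(n+1)}\partial_P,\\
[g_3,g_4]=ie^{i\psi}W^{(n+1)}\partial_P
\end{gather*}
are independent at $\OO$. A driftless system whose Lie algebra has full rank at a point is STLC there (Rashevskii--Chow theorem, see \cite[\S3.3]{Co}). By \eqref{eq:feedback}, system \eqref{eq:sys} is STLC($|\gamma|$). Hence $\Tm(q)=0$.

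\smallskip\noindent
\emph{Step 2: $q<|\gamma|$ and $\lambda\neq0$.} Consider a solution with $\|H\|\leqslant q+\varepsilon$ and $|\zzz|\leqslant\varepsilon$, and put $\varsigma=\sgn(\mu\gamma)$. For small $\varepsilon$, whatever the value of $\lambda$, \eqref{eq:exp} gives
\begin{equation}\label{eq:hbound}
0<|\mu|(|\gamma|-q)-K\varepsilon\leqslant\varsigma h\leqslant|\mu|(|\gamma|+q)+K\varepsilon .
\end{equation}
From \eqref{eq:nf} and \eqref{eq:exp},
\begin{equation}\label{eq:Xdot}
\dot X=\alpha^2h\,\bigl(w_1\cos\psi+\cO(\alpha^2+|\alpha\psi|)\bigr).
\end{equation}
As $w_1\neq0$, the function $\varsigma w_1X$ is nondecreasing along all such solutions when $\varepsilon$ is small. So LC($q,T$) fails for every $T$.

\smallskip\noindent
\emph{Step 3: $q<|\gamma|$ and $\lambda=0$, lower bound.} By \eqref{eq:w23}, the value claimed for $\Tm(q)$ is
\[
T_q=\frac{2L\,|w_3|}{|w_2|\,|\mu|\,(|\gamma|+q)} .
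\]
Let $0<T<T_q$. Consider a solution on $[0,T]$, with $\|H\|\leqslant q+\varepsilon$ and $|\zzz|\leqslant\varepsilon$, that goes from $\OO$ to a point $(P,\psi,\alpha)=(X_1,0,0)$ with $X_1$ real. We show that $X_1$ cannot take both signs.

By \eqref{eq:hbound}, $s=\int_0^t|h|$ is a bi-Lipschitz change of time, onto an interval $[0,S]$ with
\begin{equation}\label{eq:S}
S\leqslant T|\mu|(|\gamma|+q)+K\varepsilon .
\end{equation}
In this step a prime denotes $\dd/\dd s$. Then $\psi'=\varsigma\alpha$ and
\[
P'=e^{i\psi}\bigl(iw_2\psi'^{\,3}+\varsigma w_3\psi'^{\,4}+\cO(|\psi'|^5)\bigr).
\]
Since $\psi(0)=\psi(S)$, we may extend $\psi$ to an $S$-periodic Lipschitz function. The function $\psi(s+S/2)-\psi(s)$ takes opposite values at $0$ and $S/2$, so it vanishes at some $s_0$. Put $\psi_0=\psi(s_0)$ and $f=\psi-\psi_0$. Integrating the real part of $e^{-i\psi_0}P'$ gives
\[
X_1\cos\psi_0=\int_0^S\bigl(\varsigma w_3\,f'^{\,4}\cos f-w_2\,f'^{\,3}\sin f+\cO(|f'|^5)\bigr)\dd s .
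\]
We have $|f|+|f'|\leqslant K\varepsilon$. As $f$ has a zero, H\"older's inequality gives $\int_0^S|f||f'|^3\leqslant S\int_0^Sf'^{\,4}$. Using $|\sin f-f|\leqslant|f|^3$, we obtain
\[
X_1\cos\psi_0=\bigl(\varsigma w_3+\cO(\varepsilon)\bigr)\int_0^Sf'^{\,4}-w_2\int_0^Sff'^{\,3}.
\]
Now $f$ vanishes at $s_0$, $s_0+S/2$ and $s_0+S$. Lemma \ref{lem:ineq}, applied on each of the two half-periods, yields
\[
\sgn(\varsigma w_3)\,X_1\cos\psi_0\geqslant\Bigl(|w_3|-|w_2|\frac S{2L}-K\varepsilon\Bigr)\int_0^Sf'^{\,4}.
\]
By \eqref{eq:S} and $T<T_q$, the factor in parentheses is positive for small $\varepsilon$, and so is $\cos\psi_0$. Hence $\varsigma w_3X_1\geqslant0$, and LC($q,T$) fails.

\smallskip\noindent
\emph{Step 4: $q<|\gamma|$ and $\lambda=0$, upper bound.} Take $\bar H=q\sgn\gamma$. Then $|\bar h|=|\mu|(|\gamma|+q)$, and \eqref{eq:long} means $T>T_q$. For such $T$, Lemma \ref{lem:constr} with $\ppp=\ppp_0$ and arbitrarily small $\delta$ gives LC($q,T$).

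\smallskip
The statements on STLC($q$) follow from Lemma \ref{lem:defs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:near}]
For the upper bound, apply Lemma \ref{lem:constr} with $\bar H=0$. Take $\delta=(K|\lambda(\ppp)|)^{1/2}$ if $\lambda(\ppp)\neq0$, and $\delta$ arbitrarily small otherwise.

For the lower bound, consider a solution on $[0,T]$ that starts at $\OO$, with $\|H\|\leqslant q$. By \eqref{eq:R}, $|\dot\theta_j|\leqslant K(|\alpha|+q)$, so $|\zzz|\leqslant Kq$ by Gronwall's lemma. Hence there is $q_0>0$ such that, for $q\leqslant q_0$, the solution stays in the domain of Lemma \ref{lem:nf}, $\cos\psi\geqslant\frac12$, and $h$ has the sign of $\mu\gamma$. The remainder in \eqref{eq:Xdot} is then at most $Kq^2$. All these constants are uniform for $\ppp$ near $\ppp_0$. If moreover $2Kq^2<|w_1|$, then $\mu\gamma w_1X(T)\geqslant0$, and the reachable set is not a neighborhood of $\OO$. Therefore $q_T(\ppp)\geqslant\min\{q_0,(|w_1|/(2K))^{1/2}\}$. This is the required bound, because $w_1=2\lambda/(AB)$ tends to $0$ as $\ppp\to\ppp_0$.
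\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nf}]
Let $V(\alpha)=R(\alpha)^{-1}(M_1\cos\alpha,M_2)^{\mathsf T}$ be the coefficient of $\Hp$ in $(\dot\theta_1,\dot\theta_2)$. It is even in $\alpha$, and $V(0)=(v_1,v_2)$. The equation for $\dot\alpha$ follows from \eqref{eq:R}, with $a=V_1-V_2$. For small $|\alpha|$, define
\[
\varphi=\frac{\theta_1+\theta_2}2,\qquad k(\alpha)=\int_0^\alpha\frac{V_1+V_2}{2(V_1-V_2)},\qquad \psi=\varphi-k(\alpha).
\]
Then
\[
\dot\psi=\frac{V_1\dot\theta_2-V_2\dot\theta_1}{a}
=\frac{M_1\Gamma_2\cos\alpha-M_2\Gamma_1}{a\det R}
=\frac{\kappa\alpha(M_1\cos\alpha+M_2)+M_1M_2\Hl\sin\alpha}{a\det R}.
\]
This is $\dot\psi=\alpha h$, where $h_0$ and $h_1$ are even, $h_0(0)=\mu\gamma$ and $h_1(0)=\mu$.

The first line of \eqref{eq:sys} says that $\dot J$ is the value on $(\dot\theta_1,\dot\theta_2)$ of the complex one-form
\[
\omega=\omega_1\dd\theta_1+\omega_2\dd\theta_2,\qquad \omega_j=-b_jD^{-1}n_j .
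\]
By rotation invariance, $\omega=e^{i\psi}(E_1(\alpha)\dd\psi+E_2(\alpha)\dd\alpha)$ for some analytic functions $E_1,E_2$. Put
\[
E(\alpha)=-iE_1(0)+\int_0^\alpha E_2,\qquad w=E_1-iE,\qquad P=J-e^{i\psi}E(\alpha)+E(0).
\]
Then $(P,\psi,\alpha)$ are coordinates, $w(0)=0$, and $\omega=e^{i\psi}w\,\dd\psi+\dd(e^{i\psi}E)$. This gives the equation for $\dot P$. It also gives $\dd\omega=e^{i\psi}w'\,\dd\alpha\wedge\dd\psi$. Since $\dd\alpha\wedge\dd\psi=\dd\theta_1\wedge\dd\theta_2$, we get
\begin{equation}\label{eq:curv}
w'(\alpha)=e^{-i\psi}\Bigl(\frac{\partial\omega_2}{\partial\theta_1}-\frac{\partial\omega_1}{\partial\theta_2}\Bigr).
\end{equation}

Let $m=(A+B)/2$. In complex notation $Dv=mv-(d_1e^{2i\theta_1}+d_2e^{2i\theta_2})\bar v$, whence
\[
\omega_1=-\frac{ib_1}{\Delta}\bigl((m-d_1)e^{i\theta_1}-d_2e^{i(2\theta_2-\theta_1)}\bigr),\qquad
\Delta=m^2-d_1^2-d_2^2-2d_1d_2\cos2\alpha .
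\]
Differentiating gives
\begin{align*}
\frac{\partial\omega_1}{\partial\theta_2}
&=-\frac{2b_1d_2\,e^{i\theta_2}}{\Delta^2}\Bigl(\Delta e^{-i\alpha}+2id_1\sin2\alpha\,\bigl((m-d_1)e^{i\alpha}-d_2e^{-i\alpha}\bigr)\Bigr)\\
&=-\frac{2b_1d_2\,e^{i\varphi}}{\Delta^2}\,S_1(\alpha),
\end{align*}
where
\[
S_1(\alpha)=(m^2-md_1-d_2^2)\,e^{-3i\alpha/2}-2d_1d_2\,e^{i\alpha/2}+d_1(m-d_1)\,e^{5i\alpha/2}.
\]
Define $S_2$ by exchanging $d_1$ and $d_2$. Exchanging the two links changes $\alpha$ into $-\alpha$, so \eqref{eq:curv} becomes
\begin{equation}\label{eq:wprime}
w'(\alpha)=\frac{2e^{ik(\alpha)}}{\Delta^2}\bigl(b_1d_2\,S_1(\alpha)-b_2d_1\,S_2(-\alpha)\bigr).
\end{equation}
In particular $w\equiv0$ if $b_1d_2=b_2d_1=0$. As $k$ is odd, $w'(-\alpha)=\overline{w'(\alpha)}$, so $w_1,w_2,w_3$ are real. As $S_1(0)=S_2(0)=\Delta(0)=AB$, we have $w_1=2\lambda/(AB)$.

Finally, put $d=d_1+d_2$, so that $m-d=A$ and $3m-d=2A+B$. Then
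\begin{align*}
S_1'(0)+S_2'(0)&=\tfrac i2(-6m^2+8md-2d^2)=-iA(2A+B),\\
S_1''(0)-S_2''(0)&=-\tfrac14(25-9)(d_1-d_2)(m-d)=-4A(d_1-d_2).
\end{align*}
Also $\Delta=AB+\cO(\alpha^2)$ and $k'(0)=(v_1+v_2)/(2(v_1-v_2))$. If $\lambda=0$, then \eqref{eq:wprime} gives
\[
w'(\alpha)=\frac{2b_1d_2(2A+B)}{AB^2}\bigl(-i\alpha+\nu\alpha^2+\cO(\alpha^3)\bigr),
\]
which is \eqref{eq:w23}.\footnote{As a check, for two rods with the same $\ell,\xi,\eta$ one finds $w_1\mu\gamma(v_1-v_2)^2=108\kappa(M_2^2-M_1^2)(\eta-\xi)/(\ell^8\eta^3\xi)$. This is the constant $c_0$ of \cite{Add}.}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ineq}]
By scaling we may take $l=L$. Consider the Legendre transform
\[
G(Z)=\max_{p\in\RR}\,(Zp-p^4+p^3).
\]
With $p_\pm=(1\pm\sqrt3)/4$, one has
\[
Zp-p^4+p^3=\bigl(Z+\tfrac18\bigr)p+\tfrac1{64}-(p-p_+)^2(p-p_-)^2 .
\]
Since $p_-<0<p_+$, it follows that $G\geqslant\frac1{64}$. For $Z\neq-\frac18$, it also follows that the maximum is attained at a unique point $p=p(Z)$, which lies outside $[p_-,p_+]$. At this point
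\[
Z=4p^3-3p^2,\qquad G(Z)=3p^4-2p^3,\qquad G'(Z)=p .
\]
The map $p\mapsto4p^3-3p^2$ is an increasing bijection from $\RR\setminus[p_-,p_+]$ onto $\RR\setminus\{-\frac18\}$. Therefore
\[
\int_\RR\frac{\dd Z}{4G(Z)}=\frac32\int_{\RR\setminus[p_-,p_+]}\frac{2p-1}{p^2(3p-2)}\,\dd p .
\]
A primitive of the last integrand is $F(p)=-\frac1{2p}+\frac14\ln(3-\frac2p)$, which has the same limit at $+\infty$ and $-\infty$. We have $1/p_\pm=-2\pm2\sqrt3$ and $3-2/p_\pm=(2\mp\sqrt3)^2$, so
\[
\int_\RR\frac{\dd Z}{4G(Z)}=\frac32\bigl(F(p_-)-F(p_+)\bigr)=\frac32\bigl(2\sqrt3+\ln(2+\sqrt3)\bigr)=L .
\]
Hence the equation $Z'=-4G(Z)$ has a solution on $(0,L)$ that decreases from $+\infty$ to $-\infty$.

For any differentiable $f$, the definition of $G$ with $p=f'/f$ gives
\begin{equation}\label{eq:calib}
f'^{\,4}-ff'^{\,3}\geqslant Zf^3f'-G(Z)f^4=\tfrac14\,(Zf^4)' ;
\end{equation}
the inequality is trivial where $f=0$. Integrating, we get $\int ff'^{\,3}\leqslant\int f'^{\,4}$ for $f\in C_c^\infty(0,L)$. Both integrals are continuous on $W_0^{1,4}(0,L)$, so the inequality extends to this space by density. The reflection $t\mapsto L-t$ changes the sign of the first integral and preserves the second. This proves the first claim.

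Now let $f_*=G(Z)^{-1/4}$. It is continuous and tends to $0$ at both ends. Except at one point, $f_*'=p(Z)f_*$, and so $f_*'^{\,4}=(3-2/p)^{-1}\leqslant(2+\sqrt3)^2$. Thus $f_*\in W_0^{1,4}(0,L)$, and it achieves equality in \eqref{eq:calib}. Moreover $Zf_*^4=Z/G(Z)$ tends to $0$ at both ends. The quotient therefore equals $1$ at $f_*$, and $-1$ at its reflection. The second claim follows because $C_c^\infty(0,L)\setminus\{0\}$ is dense and connected.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:constr}]
We use Coron's return method \cite[Ch.~6]{Co} on a rescaled system. Fix $\Hl\equiv\bar H$ and put
\[
\alpha=\delta u,\qquad\psi=\delta\tilde\psi,\qquad P=\delta^4\tilde X+i\delta^3\tilde Y,\qquad w_1=\delta^2\vartheta .
\]
Since $a(0)\neq0$, for small $\delta$ any $u$ in a bounded subset of $C^1[0,T]$ is produced by a field with $|\Hp|\leqslant K\delta$. So we regard $u$ as the control. Write the remainder of $w$ in \eqref{eq:exp} as $\alpha^4r(\alpha)$. With $h=h_0(\delta u)+h_1(\delta u)\bar H$, system \eqref{eq:nf} gives
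\[
\dot{\tilde\psi}=hu,\qquad
\delta\dot{\tilde X}+i\dot{\tilde Y}=h\,e^{i\delta\tilde\psi}\bigl(iw_2u^3+\delta(\vartheta u^2+w_3u^4)+\delta^2u^5r(\delta u)\bigr).
\]
We treat $\delta$, $\vartheta$ and $\ppp$ as independent parameters. The real part of the last right-hand side vanishes at $\delta=0$. Hence the equations for $(\tilde\psi,\tilde Y,\tilde X)$ extend analytically to $\delta=0$. At $(\delta,\vartheta,\ppp)=(0,0,\ppp_0)$ they are
\begin{equation}\label{eq:limit}
\dot{\tilde\psi}=\bar hu,\qquad\dot{\tilde Y}=\bar hw_2u^3,\qquad\dot{\tilde X}=\bar h\bigl(w_3u^4-w_2\tilde\psi u^3\bigr).
\end{equation}
Let $\sigma=w_3/(w_2\bar h)$ and $U(t)=\int_0^tu$. Up to a nonzero factor in each component, the solution of \eqref{eq:limit} that starts at $0$ ends at
\[
\Phi(u)=\Bigl(\int_0^Tu,\ \int_0^Tu^3,\ \int_0^T(\sigma u^4-Uu^3)\Bigr).
\]

\smallskip\noindent
\emph{A loop.} Condition \eqref{eq:long} says that $|\sigma|<T/(2L)$. By Lemma \ref{lem:ineq}, there is a nonzero $f\in C_c^\infty(0,T/2)$ with $\int ff'^{\,3}=\sigma\int f'^{\,4}$. Define $U_0(t)=f(t)$ on $[0,T/2]$ and $U_0(t)=-f(t-T/2)$ on $[T/2,T]$, and let $u_0=\dot U_0$. The two halves cancel in the first two components of $\Phi(u_0)$, and each half contributes $0$ to the third. Thus $\Phi(u_0)=0$.

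\smallskip\noindent
\emph{The loop is regular.} We claim that $\dd\Phi(u_0)$ maps $C_c^\infty(0,T)$ onto $\RR^3$. If $(c_1,c_2,c_3)$ is orthogonal to the image, then on $[0,T]$
\[
c_1+3c_2u_0^2+c_3\Bigl(4\sigma u_0^3-3U_0u_0^2-\int_t^Tu_0^3\Bigr)=0 .
\]
Differentiating and multiplying by $u_0$ gives
\[
\frac{\dd}{\dd t}\Bigl[u_0^3\bigl(2c_2+c_3(3\sigma u_0-2U_0)\bigr)\Bigr]=0 .
\]
The bracket vanishes at $t=0$, hence everywhere. So $2c_2+c_3(3\sigma u_0-2U_0)=0$ near a point $t_0$ where $|u_0|$ is maximal. Differentiating at $t_0$ gives $c_3u_0(t_0)=0$. Therefore $c_3=0$, then $c_2=0$ and $c_1=0$, which proves the claim.

\smallskip\noindent
\emph{Perturbation.} Choose $\phi_1,\phi_2,\phi_3\in C_c^\infty(0,T)$ whose images under $\dd\Phi(u_0)$ form a basis, and set
\[
u=u_0+s_1\phi_1+s_2\phi_2+s_3\phi_3+(1-t/T)\,u^{\rm in}+(t/T)\,u^{\rm fin}.
\]
Here $u^{\rm in}$ and $u^{\rm fin}$ are the prescribed initial and final values of $\alpha/\delta$. The final value of $(\tilde\psi,\tilde Y,\tilde X)$ is a smooth function of $(s_1,s_2,s_3)$, of its initial value, and of $u^{\rm in},u^{\rm fin},\delta,\vartheta,\ppp$. When $\ppp=\ppp_0$ and all the other arguments are zero, this function vanishes and its differential in $(s_1,s_2,s_3)$ is invertible.

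By the implicit function theorem, for $(\delta,\vartheta,\ppp)$ near $(0,0,\ppp_0)$, any two rescaled states in a fixed neighborhood of $0$ can be joined. The rescaled trajectories and $\|u\|_{C^1}$ are uniformly bounded. The actual value $\vartheta=2\lambda(\ppp)/(AB\delta^2)$ is small enough if $K|\lambda(\ppp)|\leqslant\delta^2$ with $K$ large. Undoing the scaling proves the lemma.
\end{proof}

\section{Conclusion}

Theorem \ref{th:main} determines how far the obstruction of \cite{Add} extends. For unbalanced swimmers it holds for every field bound below $|\gamma|$ and in every time, as long as the state stays close to the equilibrium. For non-degenerate balanced swimmers it lasts for an explicit finite time, and it disappears when $\nu=0$. In that case, when $\gamma\neq0$, Lemma \ref{lem:constr} with $\bar H=0$ shows that the transverse field alone gives STLC. We have not decided whether LC($q,T$) holds at $T=\Tm(q)$ when this time is positive and finite.

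From the point of view of control theory, each of the two quartic terms in \eqref{eq:limit} is familiar. The term $u^4$ is an instance of Stefani's obstruction \cite{St86}, and $\tilde\psi u^3$ appears in her example of an STLC system \cite{St85}. They correspond to the bad bracket $Q_{1,1,1}$ and the good bracket $Q_{1,1,2}$ in the recent small-time classification of Beauchard and Marbach \cite{BM26}. Minimal times caused by two competing \emph{quadratic} terms are computed with Wirtinger's inequality in \cite[Example~6.4]{Co} and \cite{BM18}. Our half-period argument and the calibration \eqref{eq:calib} adapt classical proofs of that inequality \cite[Ch.~VII]{HLP}. The contribution here is to find the quartic competition in the swimmer, to locate the parameters at which the bad term vanishes, and to compute the sharp constant. We are not aware of an earlier occurrence of Lemma \ref{lem:ineq}.

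From the point of view of locomotion, the exceptional swimmers gain STLC by losing the quadratic term in \eqref{eq:Xdot}, which is the usual source of propulsion at small amplitude. Strokes of amplitude $\delta$ move them only by $\cO(\delta^3)$ sideways and $\cO(\delta^4)$ along their axis. Our examples are computed in resistive force theory, and we have not studied them with the full Stokes equations.

\end{document}
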